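# How Sharpness Limits Navigate-and-Stop: Tight Remainder Exponents in Online Best Policy Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Navigate-and-Stop (NaS) identifies the optimal policy of a Markov Decision Process (MDP) from a single trajectory. Lazzaro, Russo and Pacchiano bounded its sample complexity by $T\ell$ plus a remainder, where $T$ is the characteristic time and $\ell=\log(1/\delta)$. Their remainder has exponent at least $7/8$, and it worsens as the sharpness order $p$ of the allocation objective decreases. We determine how far this can be improved. With a unique optimal allocation, $p<1$ and forcing exponent $\alpha$, the worst-case remainder has order exactly $\ell^{1-p/2}+\ell^{1-\alpha}$. Without uniqueness, NaS can fail to be asymptotically optimal, even under linear sharpness. Both effects require an irregular model class. For every class definable in an o-minimal structure, including all finite and semialgebraic classes, the remainder is $\tilde O(\sqrt\ell+\ell^{1-\alpha})$, with no sharpness or uniqueness assumption. Averaging the exploration policies, a standard way to stabilize NaS, destroys this last guarantee.

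## 1 Introduction

In Best Policy Identification (BPI), a learner explores an unknown MDP until it can name the optimal policy with error probability at most $\delta$. As $\delta\to0$, this takes at least $(T-o(1))\log(1/\delta)$ steps on average [2]. The constant $T$ comes from a max-min problem over stationary state-action allocations. NaS solves that problem for the estimated model and follows the resulting policy.

Lazzaro, Russo and Pacchiano [1] gave the first non-asymptotic analysis of NaS. Write $\ell=\log(1/\delta)$, and define the remainder of the stopping time $\tau$ as
$$R(\delta)=\mathbb E[\tau]-T\ell .$$
Their bound depends on the *sharpness* of the objective, which measures how far a nearly optimal allocation can lie from the optimal set. For sharpness of order $p$ and forcing parameters $\alpha,\beta$, it contains the term $\ell^{1-p(1-\alpha-\beta)/8}$. They show that $p$ can be arbitrarily small, and they ask which dependencies in the bound can be improved.

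It is not obvious that sharpness should matter. A flat objective allows large allocation errors, but it also makes them cheap. This leads to our question.

*Does a flat objective really delay Navigate-and-Stop, and by how much?*

The answer comes from navigation. An average of good allocations is good, by concavity. However, switching between good *policies*, or averaging them, can produce a bad allocation.

**Contributions.**

**1.** For a unique optimal allocation with sharpness order $p<1$, we prove $R(\delta)=O(\ell^{1-p/2}+\ell^{1-\alpha})$. We construct an instance attaining this order for every tuning of the algorithm.

**2.** We give a linearly sharp instance, satisfying Assumptions 1–3 of [1], on which NaS is not asymptotically optimal. The optimality theorem of [1] therefore needs a further hypothesis.

**3.** We show that definability of the model class is such a hypothesis, and that it removes sharpness from the exponent. The key fact is that a bounded definable function of the empirical kernel, even a discontinuous one, has expected total variation $\tilde O(\sqrt n)$ over $n$ steps.

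**4.** We obtain the corresponding results for two averaged variants of NaS. Policy averaging has exact exponent $\max\{1-p,1-\alpha\}$ for $p<1/2$, and it loses asymptotic optimality on a finite class with four states.

## 2 Problem Setting

**Markov Decision Processes.** There are $S$ states and $A$ actions, and $z=(s,a)$ denotes a state-action pair. The deterministic rewards and the discount $\gamma$ are known. We therefore identify an MDP with its kernel $Q=(Q_z)_z$, and write $\Pi^\star(Q)$ for its set of optimal deterministic policies. The true kernel $P$ lies in a known class $\mathcal M$.

**Notation.** We write $\|\cdot\|$ for the entrywise $\ell_1$ norm and $|\cdot|$ for the Euclidean norm. Constants $C,c>0$ may change from line to line. They depend on the instance and the hyperparameters, but never on $\delta$ or on time.

### 2.1 Characteristic Time

Let $\mathrm{Alt}(Q)=\{P'\in\mathcal M:\Pi^\star(P')\cap\Pi^\star(Q)=\emptyset\}$. For a nonnegative vector $\omega$, set
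$$J_Q(\omega)=\inf_{P'\in \mathrm{Alt}(Q)}\sum_z\omega_z\,\mathrm{KL}(Q_z,P'_z),$$
with $J_Q=0$ if there is no alternative. The feasible allocations are
$$\Omega(Q)=\Big\{\omega\ge0:\ \sum_z\omega_z=1,\quad \sum_a\omega_{s,a}=\sum_z\omega_zQ_z(s)\ \ \forall s\Big\}.$$
Let $\Omega^\star(Q)$ be the set of maximizers of $J_Q$ on $\Omega(Q)$, and let $\omega^\star(Q)$ be its element of least Euclidean norm. We write $J^\star=J_P(\omega^\star(P))$ and $T=1/J^\star$.

### 2.2 Assumptions

For a known kernel $\mu$ and a constant $\Lambda>1$, let $G$ be the set of kernels with $\mu/\Lambda\le Q\le\Lambda\mu$ entrywise.

**Assumption 1.** We have $P\in\mathcal M\subseteq G$ and $\mathrm{Alt}(P)\ne\emptyset$. Every member of $\mathcal M$ is communicating and has a unique optimal policy.

**Assumption 2.** Every allocation in $\Omega^\star(P)$ has positive entries.

Both assumptions are in force throughout. The analysis in [1] also relies on positivity, which it derives from a condition on the optimal value $V$, the optimal policy $\pi^{\rm opt}$ and the action gaps. The condition is that, for all $s$ and all $a\neq\pi^{\rm opt}(s)$,
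$$\gamma\big(\|V\|_\infty-P_{s,a}V\big)>\mathrm{gap}(s,a),\qquad \gamma(1-\gamma)\big(P_{s,\pi^{\rm opt}(s)}V-\min V\big)>\min_{a'\ne\pi^{\rm opt}(s)}\mathrm{gap}(s,a').\tag{1}$$
All our examples are aperiodic and satisfy (1), so they meet Assumptions 1–3 of [1] as well.

## 3 Navigate-and-Stop Algorithm

**Estimates.** At time $t\ge0$ the learner has observed $t$ transitions and is in state $s_t$. Let $N_t$ be the vector of state-action counts and $\hat P_t$ the empirical kernel. Let $M_t$ be the $\ell_1$ projection of $\hat P_t$ onto $G$, with ties broken by least Euclidean norm.

**Sampling rule.** Put $\pi[\omega](a|s)=\omega_{s,a}/\sum_{a'}\omega_{s,a'}$, taken to be uniform when the denominator vanishes. We consider three base policies:

- *Direct navigation:* $\bar\pi_t=\pi[\omega^\star(M_t)]$.
- *Policy averaging:* $\bar\pi_t=\operatorname{avg}_{j\le t}\pi[\omega^\star(M_j)]$.
- *Allocation averaging:* $\bar\pi_t=\pi[\operatorname{avg}_{j\le t}\omega^\star(M_j)]$.

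Direct navigation is Algorithm 1 of [1]. The first two rules are the D- and C-navigation rules of [2], and policy averaging also appears in the analysis in [1, Appendix C.3]. The third follows the idea of cumulative tracking [3, 4].

The learner draws its action from
$$\pi_t=(1-\epsilon_t)\bar\pi_t+\epsilon_t\pi^f_t,\qquad \epsilon_t=\max\{1+\nu,N_t(s_t)\}^{-\alpha},$$
where $\alpha,\beta,\nu\in(0,1)$, $\alpha+\beta<1$, and $\pi^f_t$ is the softmax forcing policy of [1]. We use only two properties of $\pi_t^f(\cdot|s)$. Every action has probability at least $\max\{1,N_t(s)\}^{-\beta}/A$, and a least-played action has probability at least $1/A$.

**Stopping rule.** The algorithm stops at $\tau=\inf\{t\ge1:J_{M_t}(N_t)\ge b(t,\delta)\}$, where
$$b(t,\delta)=\ell+(S-1)\sum_z\log\Big(e\Big[1+\frac{N_t(z)}{S-1}\Big]\Big).$$
Thus $\ell\le b(t,\delta)\le\ell+C\log(2t)$. The sampling rule does not depend on $\delta$, so in the proofs we let it run forever.

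## 4 Tight Remainder Bounds for NaS

### 4.1 Sharpness and Definability

Following [1], the objective has *sharpness of order* $p\in(0,1]$ if
$$\operatorname{dist}(\omega,\Omega^\star(P))\le C\,(J^\star-J_P(\omega))^p\qquad\text{for all }\omega\in\Omega(P).$$
The case $p=1$ is linear sharpness. We call an instance *$p$-sharp* if it has sharpness of order $p$ and $\Omega^\star(P)$ is a single point.

We call $\mathcal M$ *definable* if it is definable in an o-minimal expansion of the real field containing $\exp$ [12]. By Wilkie's theorem [13], this covers every class described by a first-order formula over the reals using polynomials, exponentials and logarithms. Examples are finite classes, semialgebraic classes, and the unstructured class of all kernels in $G$ with a unique optimal policy.

### 4.2 Lower and Upper Bounds

The instances in the next two theorems do not depend on $(\alpha,\beta,\nu)$, and the conclusions hold for every admissible choice of these parameters.

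**Theorem 1 (Cost of flatness).** *The following hold for all sufficiently small $\delta$.*

*(a) For each $p\in(0,1)$ there is a $p$-sharp instance, with $100$ states, two actions and a compact class, on which direct navigation has*
$$R(\delta)\ge c\,(\ell^{1-p/2}+\ell^{1-\alpha}).$$

*(b) For each $p\in(0,1/2)$ there is a $p$-sharp instance with a definable class on which policy averaging has*
$$R(\delta)\ge c\,(\ell^{1-p}+\ell^{1-\alpha}).$$

*(c) There is a $1$-sharp instance with a finite class on which all three rules have $R(\delta)\ge c\,\ell^{1-\alpha}$ whenever $\alpha<1/2$.*

**Theorem 2 (Loss of asymptotic optimality).** *There are linearly sharp instances, with $\Omega^\star(P)$ a segment, on which*
$$\liminf_{\delta\to0}\frac{\mathbb E[\tau]}{\log(1/\delta)}>T.$$
*This happens (a) for direct navigation with a compact class, and (b) for policy averaging with four states, two actions, $\mu=P$ and at most $49$ models.*

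**Remark.** Theorem 2 contradicts the asymptotic optimality theorem and the linear-sharpness corollary of [1] as they are stated. The selector-stability lemma in [1, Appendix D] assumes, in its condition (A4), one sharpness modulus for all kernels near $P$. That condition is then verified at $P$ only. In our instances $\omega^\star(\cdot)$ is discontinuous at $P$.

The examples use an MDP with two sides and a line of nearly optimal allocations. Moving along the line raises the probability of leaving one side and lowers the probability of leaving the other. The overall crossing rate stays at its optimal value. Policy averaging increases this rate, by Jensen's inequality. For direct navigation, we observe that the *denominators* of the empirical frequencies reveal which side the learner is on. We build a class whose optimal allocation responds by favouring departure from the current side.

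The next two theorems give the upper bounds, for $\ell\geq 2$.

**Theorem 3 (Arbitrary classes).** *On every $p$-sharp instance,*
$$R(\delta)\le C(\ell^{1-p/2}+\ell^{1-\alpha})\ \text{ for direct navigation},$$
$$R(\delta)\le C(\ell^{1-p}+\sqrt\ell+\ell^{1-\alpha})\ \text{ for policy averaging}.$$
*On every instance, allocation averaging has $R(\delta)\le C(\sqrt\ell+\ell^{1-\alpha})$, and all three rules have $\mathbb E[\tau]\le C\ell$.*

**Theorem 4 (Definable classes).** *If $\mathcal M$ is definable, then direct navigation satisfies*
$$R(\delta)\le C\big(\sqrt\ell\,(\log\ell)^{SA(S-1)}+\ell^{1-\alpha}\big).$$
*Neither sharpness nor uniqueness of the optimal allocation is required.*

The table summarizes these results. Up to logarithms, the remainder exponent is at most the maximum of $1-\alpha$ and the entry shown. This value is attained whenever it exceeds $1/2$.

| Rule and class | $p$-sharp instances | All instances |
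|---|---|---|
| Direct navigation, arbitrary class | $1-p/2$ | $1$ |
| Direct navigation, definable class | $1/2$ | $1/2$ |
| Policy averaging, arbitrary or definable class | $\max\{1-p,1/2\}$ | $1$ |
| Allocation averaging, arbitrary or definable class | $1/2$ | $1/2$ |

Appendix A proves Theorems 3 and 4, and Appendix B proves Theorems 1 and 2.

## 5 Related Work & Discussion

NaS descends from Track-and-Stop [3], whose finite-confidence behaviour was studied in [6, 7]. Degenne and Koolen [5] showed that set-valued optimal allocations require care already in bandits: cumulative tracking copes with them, whereas direct tracking may fail to converge to the optimal set. The obstruction here is different. With one state, a policy is its own allocation, so the losses we exhibit disappear. The guarantees of [2, 4] concern a convex surrogate of the objective, and our examples do not contradict them.

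The closest work is [1]. We borrow from it the idea of shaping the objective through a designed family of alternatives. Its example shows that the objective can be flat, but gives no lower bound on a stopping time. Related questions have been studied for posterior sampling in policy identification [8], for passive tests on Markov data [9], and for second-order efficiency with finitely many hypotheses [17].

Our tracking estimate uses the Poisson equation, as in [1, 2, 11]. It is known from adaptive Monte Carlo that rapid switching of kernels can spoil a stationary law [10]. Theorem 4 combines a Tanaka-type occupation argument with standard tools of o-minimal geometry [12, 14–16].

Our results have three limitations. They concern the dependence on $\delta$, and we do not track instance constants. The lower bounds apply to the NaS rules above, and we do not prove that the exponent $1/2$ is optimal. Finally, Theorems 1(a), 1(b) and 2(a) place $P$ on the boundary of $G$. We do not know the worst-case exponent of direct navigation for non-definable classes when $P$ is in the relative interior of $G$.

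# Appendix

## A Proofs of the Upper Bounds

### A.1 Overview of proof

We compare the base policy with a reference sequence of policies. Lemma 7 bounds the remainder by three costs: the distance to the reference, the movement of the reference, and its suboptimality. Each upper bound follows from a suitable choice of reference.

### A.2 Good events

On $G$, the KL divergence is bounded and Lipschitz. The optimal policy is constant near $P$, so $\mathrm{Alt}(Q)=\mathrm{Alt}(P)$ there, and $J^\star>0$. The function $J_P$ is Lipschitz, monotone, homogeneous and superadditive. Moreover,
$$|J_Q(\omega)-J_P(\omega)|\le C\|\omega\|\,\|Q-P\|\qquad(Q\in G).\tag{2}$$
For $Q$ far from $P$, this holds because both terms are at most $C\|\omega\|$.

A policy $\pi$ with positive entries induces an irreducible chain under every $Q\in G$. Its stationary allocation $\omega(\pi,Q)$ is therefore smooth in $(\pi,Q)$. Write $\pi^\star=\pi[\omega^\star(P)]$.

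**Lemma 5.** *There are $r_0,\rho>0$ such that the following holds for all $Q\in G$ with $\|Q-P\|\le4r_0$. We have $\omega^\star(Q)\ge\rho$ entrywise and $J_Q(\omega^\star(Q))\ge J^\star/2$. Also, $\omega'=\omega(\pi[\omega^\star(Q)],P)$ satisfies*
$$\|\omega'-\omega^\star(Q)\|+J^\star-J_P(\omega')\le C\|Q-P\|.$$

*Proof.* Compare $\omega^\star(Q)$ with the feasible point $\omega(\pi^\star,Q)$ and use (2). This shows that $J_Q(\omega^\star(Q))$ and $J_P(\omega^\star(Q))$ are both at least $J^\star-C\|Q-P\|$. Hence every limit point of $\omega^\star(Q)$ as $Q\to P$ lies in the compact set $\Omega^\star(P)$, and Assumption 2 gives $\rho$. The last claim follows from $\omega^\star(Q)=\omega(\pi[\omega^\star(Q)],Q)$ and smoothness. ∎

We generate the trajectory from independent i.i.d. sequences of successor states, one for each pair $z$. Let $B_i(z)$ be the sum of $\mathbf 1_{s'}-P_z$ over the first $i$ successors $s'$ of $z$. Write $\Delta_t=\|M_t-P\|$, and note that $\Delta_t\le2\|\hat P_t-P\|$.

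**Lemma 6.** *Under each rule there are $c_1\in(0,1)$ and a random time $t_0$, with all moments finite, such that*
$$\min_zN_t(z)\ge c_1t\quad\text{and}\quad\|\hat P_t-P\|\le r_0\qquad\text{for all }t\ge t_0.$$
*Consequently, $W_n=t_0+\max_{z,\,i\le n}\|B_i(z)\|$ satisfies*
$$\|\hat P_t-P\|\le CW_t/t,\qquad \mathbb E W_n^2\le Cn.\tag{3}$$

*Proof.* Let $\xi=1-\alpha-\beta$. At the $i$-th visit to a state, each action has probability at least $c\,i^{\xi-1}$. Consider the event that some state is visited $i$ times, yet one of its possible transitions $(s,a,s')$ occurs fewer than $c\,i^\xi$ times in those visits. By the conditional Chernoff bound, it has probability at most $Ce^{-ci^\xi}$.

By time $t$, some state has been visited $t/S$ times. Iterating along paths of length at most $S$ gives $\min_zN_t(z)\ge c\,t^{\xi^S}$, except with superpolynomially small probability. Hoeffding's inequality for the $B_i(z)$ and a union bound over $i$ show that $\mathbb P(\|\hat P_t-P\|>r_0)$ is also superpolynomially small. So the first time $t_1$ from which $\|\hat P_t-P\|\le r_0$ always holds has all moments finite.

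For $t\ge2t_1$, Lemma 5 gives $\bar\pi_t\ge\rho/2$ under each rule. Since $\epsilon_t\le(1+\nu)^{-\alpha}$, all action probabilities are then at least a constant $c'>0$.

Fix $z$. Call a block of $S$ steps successful if $z$ is played in it, or if some action probability in it is below $c'$. Since $P$ is communicating, each block is successful with conditional probability at least a positive constant. Azuma's inequality for the blocks in $[t/2,t)$ gives
$$\mathbb P(N_t(z)<c_1t)\le\mathbb P(t_1>t/4)+Ce^{-ct}.$$
This yields $t_0$. The bounds (3) follow from the definition of $W_n$ and Doob's inequality. ∎

### A.3 Bounding the stopping time

**Lemma 7.** *Let $(\tilde\pi_t)$ be adapted policies with entries at least $\rho$, and let $\omega_t=\omega(\tilde\pi_t,P)$. Define*
$$\Gamma_n=\mathbb E\sum_{t<n}\Big(\|\bar\pi_t-\tilde\pi_t\|+\|\tilde\pi_{t+1}-\tilde\pi_t\|+J^\star-J_P(\omega_t)\Big).$$
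*There is a constant $K$ such that, with $n=\lceil K\ell\rceil$, we have $\tau\le\max\{n,t_0\}$ and*
$$R(\delta)\le C(\sqrt n+n^{1-\alpha}+\Gamma_n).$$

*Proof.* Fix $z$, and let $h_t$ be the solution of the Poisson equation
$$h_t(s)+\omega_t(z)=\sum_a\tilde\pi_t(a|s)\big[\mathbf 1\{(s,a)=z\}+P_{s,a}h_t\big]$$
that vanishes at a fixed state. It is a bounded Lipschitz function of $\tilde\pi_t$. The variable
$$\mathbf 1\{(s_t,a_t)=z\}-\omega_t(z)+h_t(s_{t+1})-h_t(s_t)$$
is bounded and has conditional mean $O(\epsilon_t+\|\bar\pi_t-\tilde\pi_t\|)$. When we sum over $t$, the $h$-terms telescope up to $O(1+\sum\|\tilde\pi_{t+1}-\tilde\pi_t\|)$. Also $\sum_{t<n}\epsilon_t\le Cn^{1-\alpha}$. Doob's inequality therefore gives
$$\mathbb E\max_{t\le n}\Big\|N_t-\sum_{j<t}\omega_j\Big\|\le C(\sqrt n+n^{1-\alpha}+\Gamma_n).$$
By (2), (3) and superadditivity,
$$J_{M_t}(N_t)\ge\sum_{j<t}J_P(\omega_j)-C\Big\|N_t-\sum_{j<t}\omega_j\Big\|-CW_t .$$
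Hence $D_n=\max_{0\le t\le n}(tJ^\star-J_{M_t}(N_t))$ satisfies $\mathbb ED_n\le C(\sqrt n+n^{1-\alpha}+\Gamma_n)$.

For $t\ge t_0$ we have $N_t\ge c_1t\,\omega^\star(M_t)$, so $J_{M_t}(N_t)\ge c_1tJ^\star/2$. For large $K$, this gives $\tau\le\max\{n,t_0\}$. If $\tau\le n$, the stopping condition fails at time $\tau-1$, so $(\tau-1)J^\star\le\ell+C\log(2n)+D_n$. In all cases,
$$\tau\le t_0+1+T(\ell+C\log(2n)+D_n).$$
Taking expectations completes the proof. ∎

**Proof of Theorem 3.** Let $M_t^\circ=M_t$ if $\Delta_t\le4r_0$, and $M^\circ_t=P$ otherwise. Put $\pi_t^\circ=\pi[\omega^\star(M^\circ_t)]$ and $\omega_t^\circ=\omega(\pi_t^\circ,P)$. By Lemma 5,
$$\|\pi[\omega^\star(M_t)]-\pi^\circ_t\|+\|\omega^\star(M_t)-\omega_t^\circ\|+J^\star-J_P(\omega^\circ_t)\le C\Delta_t.\tag{4}$$
On a $p$-sharp instance it follows that $\|\pi_t^\circ-\pi^\star\|\le C\Delta_t^p$. By (3), $\mathbb E\Delta_t^q\le C(t+1)^{-q/2}$ for $0<q\le2$.

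*Direct navigation.* Take $\tilde\pi_t=\pi^\star$. Then $\Gamma_n\le Cn^{1-p/2}$.

*Policy averaging.* Take $\tilde\pi_t=\operatorname{avg}_{j\le t}\pi_j^\circ$, which moves by $O(1/t)$ per step. Expand $\omega(\cdot,P)$ to second order at $\pi^\star$. The linear terms cancel, leaving
$$\|\omega_t-\operatorname{avg}_{j\le t}\omega_j^\circ\|\le C\operatorname{avg}_{j\le t}\Delta_j^{2p}.$$
Concavity and (4) give $\Gamma_n\le C(n^{1-p}+\sqrt n)$.

*Allocation averaging.* Take $\tilde\pi_t=\pi[\operatorname{avg}_{j\le t}\omega^\circ_j]$. It moves by $O(1/t)$ per step, lies within $C\operatorname{avg}_{j\le t}\Delta_j$ of $\bar\pi_t$, and has stationary allocation $\operatorname{avg}_{j\le t}\omega_j^\circ$. Concavity and (4) give $\Gamma_n\le C\sqrt n$.

Lemma 7 now gives all the claims. ∎

### A.4 Definable functions along a random walk

We use two geometric facts. The distance to the empty set is $\infty$.

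**(G1)** *A definable subset of $\mathbb R^d$ with empty interior is covered by finitely many graphs of definable Lipschitz functions $\mathbb R^{d-1}\to\mathbb R$, each in its own orthonormal coordinates.*

This follows from the L-regular decomposition [14]; see also [15, Section 3]. The functions extend to all of $\mathbb R^{d-1}$ by McShane's formula, which preserves definability.

**(G2)** *For a bounded definable map $f$ on $\mathbb R^d$, there is a closed definable set $Z$ with empty interior such that*
$$|f(y')-f(y)|\le C\min\{1,\ |y'-y|/\operatorname{dist}(y,Z)\}\qquad(y'\neq y).$$

We recall the argument, which goes back to Yomdin and Gromov [16]. It suffices to treat real-valued $f$. By $C^2$ cell decomposition [12], choose $Z$ outside which $f$ is $C^2$ and each $\partial_i^2f$ has locally constant sign. On the ball of radius $\operatorname{dist}(y,Z)$ around $y$, the function $f$ is convex or concave along each coordinate line. Hence $|\partial_if(y)|\le2\|f\|_\infty/\operatorname{dist}(y,Z)$. Integrate this bound when $|y'-y|\le\operatorname{dist}(y,Z)/2$, and use boundedness otherwise.

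**Lemma 8.** *Let $Z\subseteq\mathbb R^d$ be definable with empty interior, and let $n\ge3$. Let $(Y_i)$ be adapted with $|Y_i|\le K$, and let $i_*\le n$ be a stopping time. Suppose that, for $i<i_*$,*
$$n(Y_{i+1}-Y_i)=\xi_i+b_i,\qquad|\xi_i|,|b_i|\le K,\qquad\mathbb E_i\xi_i=0,\qquad\mathbb E_i[\xi_i\xi_i^\top]\succeq I/K,$$
*and that $\mathbb E\sum_{i<i_*}|b_i|\le K\sqrt n$. Then, with $C$ depending only on $K$ and $Z$,*
$$\mathbb E\sum_{i<i_*}\frac1{1+n\operatorname{dist}(Y_i,Z)}\le C\sqrt n\,(\log n)^d.$$

*Proof.* We use induction on $d$. For $d=0$ the set $Z$ is empty. For $d\ge1$, by (G1) we may assume that $Z$ is the graph of a definable Lipschitz function $\varphi$.

Write $Y_i=(Y_i',Y_i'')\in\mathbb R^{d-1}\times\mathbb R$, and let $x_i=n(Y_i''-\varphi(Y'_i))$. This process has bounded increments, and
$$|x_i|\le Cn,\qquad|x_i|\le Cn\operatorname{dist}(Y_i,Z).$$

Apply (G2) to $\nabla\varphi$, set to zero where it does not exist. Enlarge the resulting set $Z'\subseteq\mathbb R^{d-1}$ to contain all such points; it still has empty interior. With $v_i=(-\nabla\varphi(Y_i'),1)$, we obtain
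$$x_{i+1}-x_i=\langle v_i,\xi_i\rangle+r_i,\qquad|r_i|\le C|b_i|+\frac C{1+n\operatorname{dist}(Y'_i,Z')}.$$
The projected process $(Y_i')$ satisfies the hypotheses of the lemma. By induction, $\mathbb E\sum_{i<i_*}|r_i|\le CH$, where $H=\sqrt n(\log n)^{d-1}$. It follows that $\mathbb E|x_{i_*}-x_0|\le CH$.

Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(x)=1/(1+|x|)$. On the range of the $x_i$ we have $|\psi'|\le C\log n$. Because the increments are bounded, Taylor's formula gives
$$\psi(x_{i+1})-\psi(x_i)\ge\psi'(x_i)\langle v_i,\xi_i\rangle+c\,\frac{\langle v_i,\xi_i\rangle^2}{1+|x_i|}-C|r_i|\log n.$$
Sum over $i<i_*$ and take expectations. The left side is at most $CH\log n$. The first term on the right has mean zero, and $\mathbb E_i\langle v_i,\xi_i\rangle^2\ge1/K$. Thus $\mathbb E\sum_{i<i_*}(1+|x_i|)^{-1}\le CH\log n$, which proves the claim. ∎

**Proof of Theorem 4.** Identify the affine hull of the kernels supported on $\operatorname{supp}\mu$ isometrically with $\mathbb R^d$, where $d\le SA(S-1)$. Once every pair has been played, $\hat P_t$ lies in this space and $\pi_t^\circ=f(\hat P_t)$ for a bounded map $f$. The projection, the objective and the minimum-norm selection are all given by first-order formulas, so $f$ is definable. Let $Z$ be its set from (G2).

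Fix a large $n$ and put $Y_i=\hat P_{n+iS}$. Let $i_*$ be the first $i$ at which $i=\lceil n/S\rceil$, or $\min_zN_{n+iS}(z)<c_1n$, or $\|Y_i-P\|>r_0$. Playing $z$ at time $t$ changes row $z$ of the empirical kernel by
$$\frac{\mathbf 1_{s_{t+1}}-P_z}{N_t(z)+1}+\frac{P_z-\hat P_{t,z}}{N_t(z)+1}.$$
Let $\xi_i$ and $b_i$ be $n$ times the sums of these two terms over block $i$. For $i<i_*$ both are bounded and $\mathbb E_i\xi_i=0$. By (3), $\mathbb E\sum_{i<i_*}|b_i|\le C\sqrt n$.

Throughout such a block we have $\Delta_t\le4r_0$, so each pair is played with conditional probability at least $c$. The covariance of $\mathbf 1_{s'}$ under $P_z$ is positive definite on zero-sum vectors supported on $\operatorname{supp}P_z$. Orthogonality of martingale increments then gives $\mathbb E_i[\xi_i\xi_i^\top]\succeq cI$.

By (G2), each step in block $i<i_*$ changes $f$ by at most $C/(1+n\operatorname{dist}(Y_i,Z))$. On $\{t_0\le n\}$ we have $i_*=\lceil n/S\rceil$. Lemma 8 yields
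$$\mathbb E\sum_{t=n}^{2n-1}\|\pi^\circ_{t+1}-\pi^\circ_t\|\le C\sqrt n(\log n)^d+Cn\,\mathbb P(t_0>n).$$
Sum this over dyadic intervals and use (4). For $\tilde\pi_t=\pi^\circ_t$ we get $\Gamma_n\le C\sqrt n(\log n)^d$, and Lemma 7 concludes. ∎

## B Proofs of the Lower Bounds

### B.1 Overview of proof

All the examples come from one construction, in which the optimal fraction of side changes is $1/3$. We first compute the objective. We then show that a prescribed estimation error pushes the estimated optimal allocation along a nearly flat line. Finally, we show that with probability bounded away from zero the learner changes side too often, which delays stopping.

### B.2 The family of instances

**The true MDP.** A state $x$ has a side $\sigma(x)\in\{\pm1\}$, a label in $\{1,\dots,k\}$ and a colour in $\{0,1\}$. We use $k=25$ or $k=1$. The action *stay* keeps the side, and the action *go* flips it. A row of a kernel is thus a joint law of the next label and colour.

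Let $L^0$ be the uniform law on labels, and set $P_z=L^0\otimes\mathrm{Ber}(1/3)$ for every $z$. Let $m_x\in\{\frac1{3k},\frac2{3k}\}$ be the probability of the label and colour of $x$ under this law. The trajectory starts on side $+$.

Take $\Lambda=2$. For $k=1$, let $\mu=P$. For $k=25$, let $\mu_z=P_z$ on go rows and $\mu_z=L^0\otimes\mathrm{Ber}(2/3)$ on stay rows. In the latter case, each stay row of $P$ has its colour-1 entries at their lower bounds in $G$ and its colour-0 entries at their upper bounds.

The reward $r(x)$ equals the colour on side $+$ and equals $2/5$ on side $-$. Let $\gamma=1/2$. Under $P$, the unique optimal policy heads for side $-$, with $V=r+2/5$ and all gaps equal to $1/30$. The two left sides in (1) are $1/3$ and $1/10$, so (1) holds.

Any kernel whose rows are close to $L^0\otimes\mathrm{Ber}(1/2)$ lies in $G$, and its unique optimal policy heads for side $+$. All our alternatives will be of this kind. All these kernels are communicating and aperiodic.

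**Coordinates.** For a probability vector $\omega$, let $g(\omega)$ be its total go mass, and define
$$u(\omega)=-\tfrac12\sum_x\sigma(x)\,\omega_{x,\rm stay},\qquad e_x(\omega)=\omega_{x,\rm stay}-m_x\big(\tfrac13-\sigma(x)u(\omega)\big).$$
Then $|u|\le1/2$ and $\sum_xe_x=1/3-g$. For $|u|\le1/3$, the allocation
$$\omega^u_{x,\rm stay}=m_x\big(\tfrac13-\sigma(x)u\big),\qquad\omega^u_{x,\rm go}=m_x/6$$
lies in $\Omega(P)$, and $\pi[\omega^u](\mathrm{go}|x)=1/(3-6\sigma(x)u)$.

On $\Omega(P)$, each side has go mass $g/2$, and the mass of a state $x$ is $m_x$ times the mass of its side. So the stay weights determine the go weights affinely, and
$$\|\omega-\omega^{u(\omega)}\|\le C\|e(\omega)\|\qquad(\omega\in\Omega(P)).\tag{5}$$

**Kernels with prescribed divergences.** Let $\kappa=\mathrm{kl}(1/3,1/2)$. Let $F$ be an affine function on the simplex with small vertex values $F_z$, and let $L=(L_z)$ assign a label law to each go row. Define the kernel $P[F,L]$ to have rows $L_z\otimes\mathrm{Ber}(\theta_z)$. Here $L_z=L^0$ on stay rows, and $\theta_z$ is the solution near $1/2$ of $\mathrm{kl}(1/3,\theta_z)=\kappa+F_z$. With $\lambda(\theta)=\log\frac{2\theta}{1-\theta}$,
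$$\mathrm{kl}(q,\theta_z)=\kappa+F_z+\mathrm{kl}(q,1/3)-(q-1/3)\lambda(\theta_z).\tag{6}$$

Suppose $Q$ agrees with $P$ on stay rows. Let $Q_z^{\rm lab}$ and $q_z$ be the label law and the colour mean under $Q_z$, and let $I(Q_z)$ be the mutual information between label and colour. Then the *payoff* of $P[F,L]$ is
$$\sum_z\omega_z\mathrm{KL}(Q_z,P[F,L]_z)=\kappa+F(\omega)+\sum_{z\ \rm go}\omega_z\mathrm{KL}(Q_z^{\rm lab},L_z)+E,\tag{7}$$
where
$$E=\sum_{z\ \rm go}\omega_z\big[I(Q_z)+\mathrm{kl}(q_z,1/3)-(q_z-1/3)\lambda(\theta_z)\big].$$

**The class.** Choose one of two kinds of profile $\Phi$, with a compact set $\mathcal W$ of affine functions:

- $\Phi(u)=|u|^{1/p}$ with $p<1$, and $\mathcal W$ the tangents at points of $[-1/2,1/2]$.
- $\Phi(u)=(|u|-u_0)_+$ with $u_0\in\{0,1/20\}$, and $\mathcal W=\{0,\ u-u_0,\ -u-u_0\}$.

In both cases $\Phi=\max_{w\in\mathcal W}w$ on $[-1/2,1/2]$, and $w(0)\le0$ for every $w\in\mathcal W$.

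Fix a small $\eta>0$. For $k=25$, let $v=\mathbf 1_1-\mathbf 1_2$, $v'=\mathbf 1_3-\mathbf 1_4$ and $L^1=L^0-\eta v$. For $k=1$, let $L^1=L^0$. A single label law also stands for the tuple that repeats it on every go row.

By Pinsker's inequality there is $c_0>0$ such that, whenever all go weights are at least $1/(36k)$,
$$\sum_{z\ \rm go}\omega_z\mathrm{KL}(L_z,L_z')\ge2c_0\|L-L'\|^2.\tag{8}$$
Let $\mathcal C$ be a compact set of pairs $(L,y)$ that contains $(L^0,0)$, and whose members satisfy $\|L-L^0\|\le\eta$ and $|y|\le c_0\|L-L^0\|^2$. The class $\mathcal M$ consists of $P$ and the following kernels, for all $\zeta\in\{\pm1\}^S$:
$$\begin{aligned}\text{caps:}\quad&P\big[\eta\langle\zeta,e\rangle+yu,\ L\big],&&(L,y)\in\mathcal C,\\ \text{walls:}\quad&P\big[\eta\langle\zeta,e\rangle-\eta w(u)-\mathrm{KL}(L^0,L^1)\,g,\ L^1\big],&&w\in\mathcal W.\end{aligned}$$
For small $\eta$, these form the compact set $\mathrm{Alt}(P)$. Applying (7) to the walls at $Q=P$ gives
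$$J_P(\omega)\le\kappa-\eta\|e(\omega)\|-\eta\Phi(u(\omega))\tag{9}$$
on the whole simplex. By (8), equality holds when all go weights are at least $1/(36k)$. Hence $J^\star=\kappa$ and $\Omega^\star(P)=\{\omega^u:\Phi(u)=0\}$, and Assumption 2 holds.

By (5) and (9), the instance is $p$-sharp for $\Phi=|u|^{1/p}$ and $1$-sharp for $u_0=0$. For $u_0=1/20$ it is linearly sharp, with a segment of optimal allocations.

**Choice of caps.** For a rational probability vector $L_z$, let $\mathrm{den}(L_z)$ be its least common denominator. Let $\mathcal L$ be the set of rational tuples $L$ with
$$0<\|L-L^0\|\le\eta,\qquad\max_z\mathrm{den}(L_z)\le\|L-L^0\|^{-3}.$$
This set accumulates only at $L^0$. So each $L\in\mathcal L$ has a positive distance $\mathrm{sep}(L)$ to the rest of $\mathcal L\cup\{L^0\}$. Put $\chi(L)=(-1)^{\sum_z\mathrm{den}(L_z)}$, and define
$$\mathcal C_{\rm dir}=\{(L,\ c_0\chi(L)\,\mathrm{sep}(L)^2):L\in\mathcal L\}\cup\{(L^0,0)\},$$
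$$\mathcal C_{\rm avg}=\{(L^0+\vartheta v',\ \vartheta^3):|\vartheta|\le\eta/(8k)\}.$$
The five instances are as follows.

| Theorem | $k$ | $\Phi(u)$ | $\mathcal C$ |
|---|---|---|---|
| 1(a) | 25 | $\lvert u\rvert^{1/p}$ | $\mathcal C_{\rm dir}$ |
| 2(a) | 25 | $(\lvert u\rvert-1/20)_+$ | $\mathcal C_{\rm dir}$ |
| 1(b) | 25 | $\lvert u\rvert^{1/p}$ | $\mathcal C_{\rm avg}$ |
| 2(b) | 1 | $(\lvert u\rvert-1/20)_+$ | $\{(L^0,0)\}$ |
| 1(c) | 1 | $\lvert u\rvert$ | $\{(L^0,0)\}$ |

The class for 1(b) is definable. For $k=1$ every cap is also a wall, so $|\mathcal M|\le1+3\cdot2^4=49$.

### B.3 Steering the optimal allocation

For $\iota=\pm1$, define a perturbation $\Xi^\iota$ row by row.

- For $k=25$, it is $(v+\iota v')\otimes\mathrm{Ber}(1/3)$ on go rows and $L^0\otimes(\mathbf 1_0-\mathbf 1_1)$ on stay rows.
- For $k=1$, it is zero on go rows and $\iota\sigma(x)(\mathbf 1_1-\mathbf 1_0)$ on row $(x,\rm stay)$.

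Call $\hat P$ *$(h,\iota)$-steered* if $\|\hat P-P-h\Xi^\iota\|\le\varepsilon h$.

For $k=25$, let $\lambda_0=\frac13\langle v,\log(L^0/L^1)\rangle>0$, and let $U_h>0$ solve $\eta\Phi(U_h)=\lambda_0h$. For instance 2(b), let $U_h=1/20$. Thus $U_h\asymp h^p$ in 1(a) and 1(b), while $U_h\to1/20$ in 2(a) and 2(b).

**Lemma 9.** *Choose $\eta$, then $\varepsilon$, sufficiently small. For all sufficiently small $h$, let $Q$ be the projection of an $(h,\iota)$-steered kernel, and let $u=u(\omega^\star(Q))$.*

*(i) In instances 1(a) and 2(a), if $Q^{\rm lab}\in\mathcal L$, then $\chi(Q^{\rm lab})\,u\in[U_h/2,\,2U_h]$.*

*(ii) In instances 1(b) and 2(b), $\iota u\ge U_h/2$.*

*Proof.* We may assume $h\le\varepsilon$. Steps 1–4 treat $k=25$.

**Step 1: the projection.** The go rows of $\hat P$ already satisfy the constraints of $G$, so they are unchanged. On a stay row, each entry violates the bound that $P_z$ attains. Clipping the entries gives the probability vector $P_z$, which is therefore the unique $\ell_1$ projection. So (7) applies, with $E=O(\varepsilon h)$.

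Let $\omega=\omega^\star(Q)$. Lemma 5, (5) and (9) give $\omega=\omega^u+O(h)$. In particular, (8) applies and $g(\omega)=1/3+O(h)$.

**Step 2: the payoffs.** The part of a cap's payoff that depends on $(L,y)$ is
$$H(L,y)=\sum_{z\ \rm go}\omega_z\mathrm{KL}(Q_z^{\rm lab},L_z)+yu.$$
Indeed, the function $u(\cdot)$ vanishes at the go vertices of the simplex, so $E$ does not depend on $(L,y)$.

We have $H(L^0,0)=O(h^2)$. By (8) and the bound on $|y|$, we also have $H\ge-c_0\|Q^{\rm lab}-L^0\|^2$ on $\mathcal C$. The least cap payoff is therefore
$$\kappa-\eta\|e(\omega)\|+O(\varepsilon h).\tag{10}$$
For the walls, use
$$\mathrm{KL}(Q_z^{\rm lab},L^1)-\mathrm{KL}(L^0,L^1)=\mathrm{KL}(Q_z^{\rm lab},L^0)+\langle Q_z^{\rm lab}-L^0,\log(L^0/L^1)\rangle$$
and $\langle v',\log(L^0/L^1)\rangle=0$. The wall $(\zeta,w)$ has payoff
$$\kappa+\eta\langle\zeta,e(\omega)\rangle-\eta w(u)+\lambda_0h+O(\varepsilon h).\tag{11}$$

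**Step 3: the active caps.** Call an alternative *active* if it attains $J_Q(\omega)$. An active cap minimizes $H$ over $\mathcal C$. We claim that its coefficient $y$ is nonzero with sign $\chi$, where $\chi=\chi(Q^{\rm lab})$ in case (i) and $\chi=\iota$ in case (ii).

In case (i), let $(L,y)\in\mathcal C_{\rm dir}$ have $L=Q^{\rm lab}$, and let $(L',y')$ be any other member. Both $|y|$ and $|y'|$ are at most $c_0\|L-L'\|^2$. By (8), $H(L',y')>H(L,y)$, which proves the claim.

In case (ii), the function $\vartheta\mapsto H(L^0+\vartheta v',\vartheta^3)$ is convex for small $\eta$. Its derivative at zero is $-k\sum_{z\ \rm go}\omega_z\langle v',Q_z^{\rm lab}\rangle$, which has sign $-\iota$. So every minimizer has sign $\iota$.

**Step 4: optimality along the line.** The direction $\partial_u\omega^u$ changes only stay weights, and $Q=P$ on stay rows. Since $\omega$ is positive, small moves of either sign in this direction remain in $\Omega(Q)$.

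Along this line, $e$ and all go weights are constant. By (7), a cap's payoff has slope $y$ and a wall's payoff has slope $-\eta w'$. The active slopes cannot all have the same strict sign. Otherwise, by compactness of $\mathrm{Alt}(P)$ and Danskin's theorem, a small move would increase $J_Q$.

If a wall is active, (10) and (11) give $\eta w(u)\ge(\lambda_0-O(\varepsilon))h>0$. Since $w(0)\le0$, the slope of its payoff has strict sign $-\operatorname{sign}(u)$. By Step 3, active caps have slopes of strict sign $\chi$. Hence both a wall and a cap are active, and $\operatorname{sign}(u)=\chi$.

Equating (10) with the minimum of (11) gives $\eta\Phi(u)=(\lambda_0+O(\varepsilon))h$. For small $\varepsilon$, this implies $|u|\in[U_h/2,2U_h]$.

**Step 5: instance 2(b).** Here $Q=\hat P$ and $\lambda(\theta_z)=\log2+O(\eta)$. By (6), for every probability vector $\omega'$,
$$J_Q(\omega')=\kappa-\eta\|e(\omega')\|-\eta\Phi(u(\omega'))+2\iota h\,u(\omega')\log2+O((\eta+\varepsilon)h),$$
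with a constant independent of $\eta$ and $\varepsilon$. The feasible allocation $\omega(\pi[\omega^{\iota/20}],Q)$ lies within $O(h)$ of $\omega^{\iota/20}$. Comparing it with $\omega^\star(Q)$ gives $\iota u\ge1/20-O(\eta+\varepsilon)\ge1/40$. ∎

### B.4 Good events

Let $u_t=u(\omega^\star(M_t^\circ))$, and shrink $r_0$ so that $|u_t|\le1/10$ always. By (4), (5) and (9),
$$\omega^\star(M_t)=\omega^{u_t}+O(\Delta_t),\qquad\pi[\omega^\star(M_t)](\mathrm{go}|x)=\frac1{3-6\sigma(x)u_t}+O(\Delta_t),\qquad\Phi(u_t)\le C\Delta_t.\tag{12}$$
Let $f_t=\pi_t(\mathrm{go}|s_t)$ and $\bar f_t=\bar\pi_t(\mathrm{go}|s_t)$.

**Forcing favours go.** Almost surely, $\Delta_t\to0$ and $\epsilon_t\to0$. By (12), eventually $\bar f_t\in[0.3,0.38]$. The martingale strong law then shows that go is eventually the less-played action in every state. So, almost surely, for all large $t$,
$$f_t\ge\bar f_t+t^{-\alpha}/10,\qquad f_t\in[1/4,3/4].\tag{13}$$

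**Denominators reveal the side.** Call a time *bad* if, in some go row, all $k$ label counts are even.

**Lemma 10.** *Let $k=25$. If $t$ is not bad, then $\chi(\hat P_t^{\rm lab})=\sigma(s_t)$. Almost surely, the bad times have upper density less than $1/100$.*

*Proof.* The denominator of row $z$ is $N_t(z)$ divided by the greatest common divisor of its label counts. If that divisor is odd, the denominator has the parity of $N_t(z)$. The first claim follows because $\sigma(s_t)=(-1)^{N_t(\rm go)}$, where $N_t(\rm go)$ is the total number of go actions.

Fix a go row $z$. The parity vector of its first $i$ label counts is a simple random walk on $\{0,1\}^k$. By the ergodic theorem, the indices $i$ with all counts even have density $2^{-k}$ almost surely.

While $f_t,f_{t+1}\in[1/4,3/4]$, the pair $z$ is played at time $t$ or $t+1$ with conditional probability at least $\frac14\cdot\frac1{3k}\cdot\frac14=\frac1{48k}$. If the counts of $z$ are all even at time $t$, the first such play uses up one all-even index. Each index is charged to at most two times $t$.

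Apply the martingale strong law separately to even and odd $t$, using (13). The times at which row $z$ is all even have upper density at most $96k\,2^{-k}$. There are $4k$ go rows, and $384k^22^{-k}<1/100$. ∎

**The steering event.** Fix a large $n$, and put $h=n^{-1/2}$ and $U=U_h$. For direct navigation, let $\Xi(s)=\Xi^+$ on $[0,2]$. For policy averaging, put $s_*=c_1/8$, and let $\Xi(s)$ equal $\Xi^+$ for $s\le s_*$ and $\Xi^-$ for $s\ge2s_*$, with linear interpolation in between. Consider the event
$$\max_{z,\ i\le2n}\big\|B_i(z)/\sqrt n-(i/n)\,\Xi_z(i/n)\big\|<\varepsilon'.\tag{14}$$
By Donsker's theorem and the full support of Wiener measure, its probability is bounded below as $n\to\infty$, for each fixed $\varepsilon'\in(0,1)$. For instance 1(c), either choice of $\Xi$ will do.

Let $\mathcal E_n$ be the intersection of (14) with the following events, whose probabilities tend to one:

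- $t_0\le n^{1/4}$, and (13) holds for all $t\ge n^{1/4}$.
- If $k=25$, there are at most $n/50$ bad times up to $2n$.
- The bounded-increment martingales used in Lemma 11 stay within $\sqrt n\log n$ of zero up to time $2n$.

Then $\liminf_n\mathbb P(\mathcal E_n)>0$. On $\mathcal E_n$ we have $W_{2n}\le C\sqrt n$, and so $\Delta_t\le C\sqrt n/t$ for $1\le t\le2n$, with $C$ independent of $\varepsilon'$.

For any fixed $\varepsilon''>0$, the bounds $c_1t\le N_t(z)\le t$ let us choose $\varepsilon'$ so that the following holds on $\mathcal E_n$.

- Under direct navigation, $\hat P_t$ is $(h,+)$-steered for $t\in[\varepsilon''n,2n]$.
- Under policy averaging, $\hat P_t$ is $(h,+)$-steered for $t\in[s_*n/2,s_*n]$ and $(h,-)$-steered for $t\in[n/4,2n]$.

### B.5 Too many side changes

Define
$$X_n=n^{1-\alpha}+\begin{cases}nU&\text{in 1(a) and 2(a)},\\ nU^2&\text{in 1(b) and 2(b)},\\0&\text{in 1(c)}.\end{cases}$$
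Under the hypotheses of Theorems 1 and 2, $n^{1/2+c}\le X_n\le Cn$ for large $n$. Errors of order $\sqrt n\log^2n$ are therefore negligible.

**Lemma 11.** *For large $n$, on $\mathcal E_n$, we have $N_t(\mathrm{go})-t/3\ge cX_n$ for all $t\in[3n/4,2n]$.*

*Proof.* **Direct navigation, instances 1(a) and 2(a).** By convexity, $1/(3-6u)\ge1/3+2u/3$. Use (12), (13) and the martingale $\sum_{j<t}(\mathbf 1\{a_j=\mathrm{go}\}-f_j)$ to obtain
$$N_t(\mathrm{go})-\frac t3\ge\frac23\sum_{j<t}\sigma(s_j)u_j+cn^{1-\alpha}-C\sqrt n\log n.$$

For $j\in[\varepsilon''n,2n]$, the tuple $M_j^{\rm lab}=\hat P_j^{\rm lab}$ is at distance $\Theta(n^{-1/2})$ from $L^0$. Its denominators are at most $2n$, so it belongs to $\mathcal L$. By Lemmas 9 and 10, $\sigma(s_j)u_j\ge U/2$ if $j$ is not bad, and $\sigma(s_j)u_j\ge-2U$ otherwise. For $\varepsilon''\le1/20$, these indices contribute at least $nU/4$ to the sum.

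It remains to bound the early indices $j<\varepsilon''n$. In 1(a), (12) gives $|u_j|\le C(\sqrt n/j)^p$, so their total is at most $C(\varepsilon'')^{1-p}nU$ in absolute value. In 2(a), it is at most $\lceil\varepsilon''n\rceil/10$. For small $\varepsilon''$, both bounds are below $nU/8$.

**Policy averaging, instances 1(b) and 2(b).** For $\sigma=\pm1$, define
$$A_t^\sigma=\operatorname{avg}_{j\le t}\frac1{3-6\sigma u_j},\qquad H_t=\frac2{1/A_t^++1/A_t^-},\qquad y^\sigma_t=\frac{H_t}{A^\sigma_t}.$$
The weights $y_t^\sigma$ lie between positive constants, move by $O(1/t)$ per step, and satisfy $y_t^++y_t^-=2$. Successive go actions are taken from alternating sides. Pairing them gives
$$N_t(\mathrm{go})=\sum_{j<t}y_j^{\sigma(s_j)}\mathbf 1\{a_j=\mathrm{go}\}+O(\log n).$$
By (12), $\bar f_j=A_j^{\sigma(s_j)}+O(\operatorname{avg}_{i\le j}\Delta_i)$. Use (13) and the martingale $\sum_{j<t}y_j^{\sigma(s_j)}(\mathbf 1\{a_j=\mathrm{go}\}-f_j)$ to obtain
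$$N_t(\mathrm{go})\ge\sum_{j<t}H_j+cn^{1-\alpha}-C\sqrt n\log^2n.$$

Let $\bar u_j$ and $\mathrm{Var}_j$ be the mean and variance of $u_0,\dots,u_j$. Strong convexity of $x\mapsto1/x$ on $[2,4]$ gives $1/A_j^\sigma\le3-6\sigma\bar u_j-c\,\mathrm{Var}_j$. Summing over $\sigma$ yields
$$H_j\ge\tfrac13+c\,\mathrm{Var}_j\qquad\text{for every }j.$$
Let $j\in[n/2,2n]$. By Lemma 9, a fixed positive fraction of $u_0,\dots,u_j$ are at least $U/2$, and another such fraction are at most $-U/2$. Hence $\mathrm{Var}_j\ge cU^2$, and the claim follows.

**Instance 1(c).** Here (12) gives $\omega^\star(M_j)=\omega^0+O(\Delta_j)$. Under all three rules, therefore, $\bar f_j=1/3+O(\Delta_j+\operatorname{avg}_{i\le j}\Delta_i)$. Summing (13) and using the first martingale above proves the claim. ∎

### B.6 Putting everything together

**Proof of Theorems 1 and 2.** Let $n=\lceil\ell/\kappa\rceil=\lceil T\ell\rceil$. Combining (2), (3), (9) and $\|e\|\ge|g-1/3|$, we have for every $t\ge1$
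$$J_{M_t}(N_t)\le\kappa t-\eta\,|N_t(\mathrm{go})-t/3|+CW_t.\tag{15}$$
Stopping requires the left side to be at least $\ell$. Hence $\tau\ge T\ell-CW_n$ on every trajectory.

On $\mathcal E_n$, for large $n$, the right side of (15) is below $\ell$ for all $t<3n/4$. By Lemma 11, it is also below $\ell$ for $3n/4\le t\le n+c'X_n$, where $c'>0$ is a small constant. So $\tau\ge T\ell+c'X_n$ on $\mathcal E_n$. For small $\delta$, it follows that
$$\mathbb E[\tau]-T\ell\ \ge\ c'X_n\,\mathbb P(\mathcal E_n)-C\,\mathbb EW_n\ \ge\ cX_n .$$

Finally, $X_n$ has order $\ell^{1-p/2}+\ell^{1-\alpha}$ in 1(a), order $\ell^{1-p}+\ell^{1-\alpha}$ in 1(b), order $\ell^{1-\alpha}$ in 1(c), and order $\ell$ in 2(a) and 2(b). ∎
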